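\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\def\R{\mathbb{R}}
\def\Tr{{\rm T}}
\def\A{{\bf A}}
\def\a{{\bf a}}
\def\b{{\bf b}}
\def\c{{\bf c}}
\def\e{{\bf e}}
\def\n{{\bf n}}
\def\v{{\bf v}}
\def\w{{\bf w}}
\def\x{{\bf x}}
\def\bxi{\boldsymbol{\xi}}
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{Multi-pivot simplex algorithms and exponential lower bounds of their iteration numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A $k$-pivot simplex algorithm selects $k$ variables with negative reduced costs, or all of them if there are fewer, and optimizes over these variables exactly. We construct non-degenerate linear programs with $n \ge 160k$ variables on which {\em every} such algorithm needs at least $(n/(30k))^k$ iterations, however the variables are selected. For $k$ proportional to $n$ this is exponential, although quasi-polynomially many single pivots always suffice. We also prove a lower bound $2^{\Omega(n)}$, for any number of entering variables, whenever one of them is selected by one of five classical merit criteria. In particular, the double-pivot algorithm of Yang is exponential. Finally, we consider the ideal greedy rule, which tries all sets of $k$ entering variables, whatever their reduced costs. In dimension $d$, and for $n$ larger than a fixed polynomial in $d$, its worst-case iteration number is $n^{\Theta(d-k)}$. All examples have polynomial encoding length.
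\end{abstract}

{\bf Keywords:} Double-pivot algorithm, multiple pricing, simplex method, linear programming, lower bound.

{\bf MSC classification:} 90C05 90C49 52B12.

\section{Introduction}

Klee and Minty \cite{km72} showed that Dantzig's pivot rule can need exponentially many iterations, and similar examples were soon found for the other classical rules \cite{ac78,gs79,jeroslow73}. No example of this kind can work for all rules. Kalai and Kleitman \cite{kk92} proved that a polyhedron of dimension $d$ with $n$ facets has diameter $n^{O(\log d)}$, and Kalai \cite{kalai92} proved a quasi-polynomial bound for the shortest monotone path from any vertex to the optimizer. The polynomial Hirsch conjecture has recently been disproved (see the account in \cite{bdm26}). Therefore, the worst case of the best possible single-pivot rule is superpolynomial, but only quasi-polynomial.

A natural way to strengthen the simplex method is to let several variables enter at once and to solve the small linear program (LP) in these variables. This idea goes back to multiple pricing \cite{oh68}. Vitor and Easton \cite{ve18} use the two most negative reduced costs. Yang \cite{yang19} combines the most negative reduced cost with the longest step; see also \cite{yv21}. His double-pivot algorithm solves three variants of the Klee-Minty cube in one iteration. He expressed the hope that this strategy leads to a strongly polynomial algorithm, and suggested that more entering variables would trade more work per iteration for fewer iterations.

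For fixed $k$, a $k$-dimensional face has polynomially many vertices, so a superpolynomial diameter gives a superpolynomial lower bound for $k$ entering variables as well. However, no argument based on diameters can give more than a quasi-polynomial bound. In this paper we go beyond this limit, and show that the expected trade-off fails in the worst case.

\begin{itemize}
\item[1.] Every rule that lets $k$ improving variables enter, or all of them if there are fewer, needs $(n/(30k))^k$ iterations on one explicit LP (Theorem \ref{thmAll}). The rule may use randomization, memory, and unlimited computation. For $k=\Theta(n)$, the best $k$-pivot rule is therefore exponentially {\em slower} than the best single-pivot rule.
\item[2.] If one entering variable is selected by Dantzig's, the longest step, the steepest edge, the best improvement, or Bland's rule, then $2^{\Omega(n)}$ iterations are needed, whichever other improving variables enter with it (Theorem \ref{thmMerit}). This covers the algorithms of \cite{yang19} and \cite{ve18}.
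\item[3.] The rule that moves to the best vertex of all $k$-dimensional faces through the current vertex has worst case $n^{\Theta(d-k)}$, for $n$ above a fixed polynomial in $d$ (Theorem \ref{thmFace}). It is polynomial only if all but a bounded number of the non-basic variables enter.
\end{itemize}

The closest earlier result is due to Schurr and Szab\'o \cite{ss05}. They proved an exponential lower bound for the process BottomTop, which optimizes over all improving directions, on abstract orientations of cubes that need not come from LPs. Friedmann \cite{friedmann11} treated a related rule for parity games, and Fearnley \cite{fearnley10} treated policy iteration, which makes many switches without optimizing over them. Their idea of keeping the high digits of a counter waiting through constantly changing incentives is also used in Section 3. Disser and Mosis \cite{dm23} gave one example for all combinations of three single-pivot rules. Exponential bounds that hold for all choices within a method are known for shadow paths \cite{black24,bx26} and for the active-set method with a nonlinear objective \cite{bdhm25}. Our constructions start from the deformed products of polygons of Amenta and Ziegler \cite{az99}, and Section 4 uses Jeroslow's idea \cite{jeroslow73} of hiding a large improvement behind a short edge.

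Vectors and matrices are written in bold font. Section 2 describes the algorithms. Section 3 proves the first two results and Section 4 the third. Section 5 concludes.

\section{The multi-pivot algorithms}

We consider the problem
\begin{equation}
\min \ \c^{\Tr}\x \quad \mbox{subject to} \quad \A\x=\b, \quad \x \ge {\bf 0},
\label{LP}
\end{equation}
where $\A \in \R^{m \times n}$ has rank $m$, and we call $d=n-m$ its dimension. As in \cite{yang19}, the problem is non-degenerate and has an optimal solution, and an initial vertex is given. At a vertex, let $N$ be the set of non-basic variables and let $I \subseteq N$ be the set of {\em improving} variables, those with negative reduced cost.

\begin{algorithm}
While $I \ne \emptyset$, select a set $E \subseteq N$ of entering variables and move to an optimal vertex of
\begin{equation}
\min \ \c^{\Tr}\x \quad \mbox{\rm subject to} \quad \A\x=\b, \quad \x \ge {\bf 0}, \quad x_j=0 \ \ (j \in N \setminus E).
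\label{subLP}
\end{equation}
\end{algorithm}

We study three ways of selecting $E$.
\begin{itemize}
\item A {\em $k$-pivot rule} selects any $E \subseteq I$ with $|E| \ge \min\{k,|I|\}$.
\item A {\em merit-guided rule} selects any $E \subseteq I$ that contains the variable chosen by at least one of five criteria: most negative reduced cost (Dantzig), longest step in the ratio test, steepest edge, best improvement, or least index (Bland). The criterion and the size of $E$ may change in every iteration.
\item The {\em best $k$-face rule} selects, among all $E \subseteq N$ with $|E|=k$, one for which the optimal value of (\ref{subLP}) is smallest.
\end{itemize}

Our examples are written as $n$ inequalities in $d$ unknowns. Their slacks, scaled by positive numbers, are the variables of (\ref{LP}). At a non-degenerate vertex the non-basic variables are the $d$ tight slacks, and the reduced costs are their coefficients when the objective is expressed through them. Only the vertices visited by the algorithms are shown to be non-degenerate. To make all vertices non-degenerate, we finally relax the $l$th inequality by $\epsilon_0^l$ for a small $\epsilon_0>0$.

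Each parameter called large or small is compared with quantities obtained from earlier rational data by solving linear systems and forming products of polynomially many factors. Only a bounded number of such choices is made in succession. Hence all data have polynomially many bits.

\begin{lemma}
Suppose that the single pivot on an improving variable $j \in E$ leads to the vertex $\x'$, and that every variable in $E \setminus \{j\}$ has positive reduced cost at $\x'$. Then $\x'$ is the unique optimizer of (\ref{subLP}).
\label{oneEdge}
\end{lemma}
\begin{proof}
The point $\x'$ is feasible for (\ref{subLP}). The only non-basic variables of $\x'$ that may be positive in (\ref{subLP}) are those in $E \setminus \{j\}$ and the leaving variable. The latter also has positive reduced cost, because the reverse pivot increases the objective.
\end{proof}

\section{Lower bounds of the iteration numbers of all $k$-pivot rules}

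Fix $k \ge 2$ and $q \ge 7$ with $q \equiv 3 \pmod 4$. We build a counter with $k$ digits in $\{0,\ldots,q\}$, each stored as a corner of a polygon. Each digit contributes at most one improving variable. Moreover, every step of a digit changes the signs of two reduced costs of the waiting higher digits, so that their improving variables cease to be improving. Lemma \ref{oneEdge} then shows that only the lowest unfinished digit moves.

\subsection{The construction}

For $a=1,\ldots,q$ let $\alpha_a=2\arctan (a/(q+1))$, and extend this by $\alpha_{a+q}=\alpha_a+\pi/2$. The vectors $\n_a=(\cos\alpha_a,\sin\alpha_a)$ are rational, and their indexes are taken modulo $4q$. The inequalities $\n_a^{\Tr}\bxi \le 1$ define a polygon with $4q$ sides circumscribed about the unit circle. Its {\em corner} $a$ lies on the sides $a$ and $a+1$.

Let $\e_p=(\cos\frac{p\pi}{2},\sin\frac{p\pi}{2})$. For $0 \le t \le q$, define $\lambda_t$ and $\mu_t$ by
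\begin{equation}
\e_{p+1}=\lambda_t \n_a+\mu_t \n_{a+1}, \qquad a=pq+t.
\label{lamMu}
\end{equation}
These numbers do not depend on $p$:
\[
\lambda_t=\frac{-\cos\alpha_{t+1}}{\sin(\alpha_{t+1}-\alpha_t)}, \qquad
\mu_t=\frac{\cos\alpha_t}{\sin(\alpha_{t+1}-\alpha_t)}.
\]
Put $g_t=\mu_t-\lambda_t$ and $\sigma_t=\mu_t+\lambda_t$. Since $|\alpha_0|=2\arctan(1/(2q+1))<\alpha_1$, we have
\begin{equation}
\lambda_t<0<\mu_t \ \mbox{ and } \ g_t>\sigma_t>0 \quad (t<q), \qquad \lambda_q>\mu_q>0.
\label{signs}
\end{equation}
In particular $g_q<0$. Let $G=\max_t |g_t|$, and choose rational numbers $u^*$ and $\kappa$ with
\begin{equation}
0<2u^*<\min\{1,\sigma_0,\ldots,\sigma_{q-1},|g_q|\}, \qquad \kappa u^*/2>u^*+G.
\label{kappa}
\end{equation}

\begin{lemma}
There are rational $\w_a \in \R^2$, $h_a \in \R$ ($a$ modulo $4q$) and $\beta_{p,t},\beta'_{p,t} \ge 1$ ($p$ modulo $4$, $0 \le t \le q$) such that, for $a=pq+t$,
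\begin{eqnarray}
\lambda_t \w_a+\mu_t \w_{a+1} & = & \beta_{p,t}\,\e_{t+1}, \label{readW} \\
\lambda_t h_a+\mu_t h_{a+1} & = & \begin{cases} \beta'_{p,t}(-1)^t, & t<q, \\ 0, & t=q. \end{cases} \label{readH}
\end{eqnarray}
\end{lemma}
\begin{proof}
Take $\beta_{p,0}=\beta_{p,q}=1$. The equations (\ref{readW}) for $(p,0)$ and $(p-1,q)$ determine $\w_{pq}$ and $\w_{pq+1}$, because $\lambda_0\mu_q-\mu_0\lambda_q<0$. For fixed $p$, solve the equations for $t=1,\ldots,q-1$ successively for $\w_{a+1}$. Since $\lambda_t<0<\mu_t$, the last one gives
\[
\w_{(p+1)q}=\omega_0 \w_{pq+1}+\sum_{t=1}^{q-1}\omega_t \beta_{p,t}\,\e_{t+1}
\]
with positive constants $\omega_t$. This must agree with the value already fixed. Start with all $\beta_{p,t}=1$. As $\e_2,\ldots,\e_5$ are the four signed unit vectors, any difference is removed by increasing $\beta_{p,1},\ldots,\beta_{p,4}$. The same argument gives (\ref{readH}), since both signs occur for $t=1,2$.
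\end{proof}

The unknowns of our LP are $\bxi_1,\ldots,\bxi_k \in \R^2$ and $y_2,\ldots,y_k \in \R$, so $d=3k-1$. Let $K$ be large, and put
\[
\theta_i=K^{-3i}, \qquad \delta_i=\kappa\sum_{j>i}K^{j-i}y_j .
\]
Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $q$ and $k$ but not on $K$. The inequalities state that the following slacks are non-negative. Level $1$ has the $4q$ slacks
\[
S_a=1-\n_a^{\Tr}\bxi_1-h_a\delta_1 .
\]
Level $i \ge 2$ has the $20q+1$ slacks below; we omit the level from their names.
\[
\begin{array}{ll}
S_a=1-\n_a^{\Tr}\bxi_i+K^{-1}\w_a^{\Tr}\bxi_{i-1}, \quad & V_a=3S_a+S_{a+1}-4y_i-4\theta_i-\delta_i, \\
T_a=S_a-y_i, & W_a=S_a+3S_{a+1}-4y_i-4\theta_i+\delta_i, \\
U_a=S_a+S_{a+1}-8\theta_i, & Z=y_i+\theta_i .
\end{array}
\]
There are at most $20(q+1)k$ inequalities. We minimize
\begin{equation}
f=-K^k\e_1^{\Tr}\bxi_k-u^*\sum_{i=2}^k K^i y_i .
\label{objective}
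\end{equation}

\subsection{The path}

A {\em state} consists of digits $t_1,\ldots,t_k \in \{0,\ldots,q\}$ and, for each level $i \ge 2$, a {\em position} in $\{0,\ldots,4\}$. Initially all digits and positions are zero. The lowest level $i$ with $t_i<q$ is {\em active}, and the next state is obtained as follows.
\begin{itemize}
\item If $i=1$, increase $t_1$ by one.
\item If $i \ge 2$ and its position is less than $4$, increase the position by one.
\item If $i \ge 2$ and its position is $4$, set the position to $0$, increase $t_i$ by one, and set $t_1=\cdots=t_{i-1}=0$.
\end{itemize}
Levels that are not active are always in position $0$. The sequence ends when all digits equal $q$. It contains every digit vector, and some repeatedly, so it has at least $(q+1)^k$ steps.

With $t_{k+1}=0$, the corner of level $i$ is $a=t_{i+1}q+t_i$ modulo $4q$. The {\em tight} slacks of a state are $S_a,S_{a+1}$ in level $1$, and those listed in Table \ref{table1} in each level $i \ge 2$.

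\begin{table}[htb]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|c|}
\hline
position & tight slacks & $(S_a,S_{a+1},y_i)/\theta_i$ & coefficients & $r_i$ \\ \hline
0 & $S_a,\ T_a,\ U_a$ & $(0,8,0)$ & $-(g+u),\ u,\ \mu$ & $0$ \\ \hline
1 & $T_a,\ V_a,\ U_a$ & $(2,6,2)$ & $-(2g+u),\ \frac{g+u}{2},\ \frac{\sigma-u}{2}$ & $\frac{g+u}{2}$ \\ \hline
2 & $V_a,\ W_a,\ U_a$ & $(4,4,3)$ & $-\frac{2g-u}{8},\ \frac{2g+u}{8},\ \frac{\sigma-u}{2}$ & $-\frac{g}{2}$ \\ \hline
3 & $W_a,\ T_{a+1},\ U_a$ & $(6,2,2)$ & $-\frac{g-u}{2},\ 2g-u,\ \frac{\sigma-u}{2}$ & $\frac{g-u}{2}$ \\ \hline
4 & $U_a,\ T_{a+1},\ S_{a+1}$ & $(8,0,0)$ & $\lambda,\ u,\ g-u$ & $0$ \\ \hline
\end{tabular}
\caption{The five positions of a level $i \ge 2$ at corner $a$}
\label{table1}
\end{table}

The last two columns record an identity, in which $\doteq$ means equality up to an additive constant. For all real $\lambda,\mu,u$, with $g=\mu-\lambda$ and $\sigma=\mu+\lambda$,
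\begin{equation}
\lambda S_a+\mu S_{a+1}-u y_i \ \doteq \ \sum (\mbox{coefficient}) \cdot (\mbox{tight slack})+r_i\delta_i .
\label{identity}
\end{equation}
It is verified by comparing the coefficients of $S_a$, $S_{a+1}$, $y_i$ and $\delta_i$.

\begin{lemma}
The tight slacks of each state define a non-degenerate vertex, at which every other slack of level $i$ is at least $\theta_i$. Each step is a single pivot within the active level. Its entering variable, called the {\em path variable}, is $S_a$ for level $1$, and otherwise the first tight slack in the row of Table \ref{table1}.
\label{feasible}
\end{lemma}
\begin{proof}
Since (\ref{identity}) holds for all $\lambda,\mu,u$, the three equations of level $i \ge 2$ determine $S_a,S_{a+1},y_i$ from $\delta_i$. This determines these values for $i=k,\ldots,2$ in turn. Then $\bxi_1,\ldots,\bxi_k$ are determined in turn, because $\n_a$ and $\n_{a+1}$ are independent.

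In position $0$ the values do not depend on $\delta_i$, and $y_i=0$. Hence the active level has $\delta_i=0$, and all values are those in the third column of the table. At most one $y_j$ is nonzero, so every level has $0 \le \delta_i \le 3\kappa K^{-2}\theta_i \le \theta_i$. Substitution shows that each of $S_a,S_{a+1},T_a,T_{a+1},V_a,W_a,Z$ is either listed as tight or is at least $\theta_i$.

By induction on $i$, the point $\bxi_i$ is within $O(1/K)$ of corner $a$ of the polygon. Therefore $S_b=\Omega(1)$ for $b \ne a,a+1$. Each remaining slack is at least $S_b-O(\theta_i)$ for such a $b$, and so exceeds $\theta_i$.

For the last claim, only the step from position $4$ needs checking. In level $i$ it replaces $U_a$ by $U_{a+1}$. The corner of level $i-1$ is $t_iq+q$ before and after the step, in terms of the old $t_i$. The corner of each lower level changes from $(q+1)q$ to $0$, and these agree modulo $4q$. So no other tight slack changes.
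\end{proof}

\begin{lemma}
The last state is the unique optimizer. At any other state, with active level $i$:
\begin{itemize}
\item[(a)] the path variable is the only improving variable in the levels $1,\ldots,i$;
\item[(b)] each level $j>i$ has at most one improving variable, which is $S_a$ or $T_a$, and this variable has positive reduced cost at the next state.
\end{itemize}
\label{costs}
\end{lemma}
\begin{proof}
Fix a state. Put $\rho_k=1$ and $\rho_{j-1}=\beta_{t_{j+1},t_j}\rho_j$, so that $\rho_1 \ge \cdots \ge \rho_k=1$. In level $j$, write $\lambda,\mu,g,\sigma$ for $\rho_j$ times $\lambda_{t_j},\mu_{t_j},g_{t_j},\sigma_{t_j}$. By (\ref{lamMu}) and (\ref{readW}),
\begin{eqnarray*}
-K^j\rho_j\e_{t_{j+1}+1}^{\Tr}\bxi_j & \doteq & K^j(\lambda S_a+\mu S_{a+1})-K^{j-1}\rho_{j-1}\e_{t_j+1}^{\Tr}\bxi_{j-1} \quad (j \ge 2), \\
-K\rho_1\e_{t_2+1}^{\Tr}\bxi_1 & \doteq & K(\lambda S_a+\mu S_{a+1}+r_1\delta_1),
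\end{eqnarray*}
where $r_1=\lambda h_a+\mu h_{a+1}$. Substitute these relations into (\ref{objective}) for $j=k,\ldots,1$. Then apply (\ref{identity}) for $j=2,\ldots,k$ in this order. Each term $K^l r_l\delta_l$ with $l<j$ adds $\kappa r_lK^j$ to the coefficient of $y_j$, so in level $j$ the identity is used with
\[
u=u_j:=u^*-\kappa(r_1+\cdots+r_{j-1}).
\]
This expresses $f$ through the tight slacks. The reduced costs are $K\lambda$ and $K\mu$ in level $1$, and $K^j$ times the coefficients of Table \ref{table1} in level $j \ge 2$.

A level that is not active has $r_l=0$, by (\ref{readH}) and the table. Hence $u_j=u^*$ for $j \le i$, and $u_j=u^*-\kappa r_i$ for $j>i$. A level $j<i$ has $t_j=q$, and all its reduced costs are positive by (\ref{signs}) and (\ref{kappa}). At the last state this holds in every level, which proves optimality. The active level has $\lambda<0<\mu$ and $g>\sigma>2u^*$, so exactly its first coefficient is negative. This proves (a).

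Call a state {\em low} if $i=1$ and $t_1$ is even, or if $i \ge 2$ and the position of level $i$ is $1$ or $3$. Call all other states, including the last, {\em high}. Since $q$ is odd, low and high states alternate.

At a high state all $r_l \le 0$, so $u_j>0$ for every $j$. In any level in position $0$, the slacks $T_a$ and $U_a$ then have positive reduced costs.

At a low state $r_i \ge \rho_i u^*/2$. For $j>i$, (\ref{kappa}) gives
\[
u_j<u^*-\rho_i(u^*+G) \le -\rho_jG .
\]
So $S_a$ and $U_a$ have positive reduced costs in every level $j>i$.

Thus the only possible improving variable of a level $j>i$ is $S_a$ at a high state and $T_a$ at a low state. The step does not change the tight slacks of level $j$. If the next state is high, $T_a$ has positive reduced cost there. If it is low, its active level is $1$ or $i$, which is below $j$, so $S_a$ has positive reduced cost there. This proves (b).
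\end{proof}

\begin{lemma}
At a state, every $E \subseteq I$ that contains the path variable leads to the next state. The slacks can be scaled and numbered so that, at every state but the last, each of the five merit criteria chooses the path variable without ties.
\label{merits}
\end{lemma}
\begin{proof}
The first claim follows from Lemmas \ref{oneEdge} and \ref{costs}. Taking $E=I$ shows that the next state is strictly better than every other neighbor, so the best improvement criterion chooses the path variable. If the variables are numbered level by level, so does Bland's criterion.

Multiply the slacks of each level $j$ by $K^{2j}$. Let $i$ be the active level, and consider an improving variable of a level $j>i$. Its reduced cost has absolute value $O(K^{-j})$, against $\Omega(K^{-i})$ for the path variable. This settles Dantzig's criterion.

By Lemma \ref{feasible}, the step of the path variable is at least $K^{2i}\theta_i=K^{-i}$. If $S_a$ enters in level $j$, then $U_a=0$ and $S_{a+1} \ge 0$ give $S_a \le 8\theta_j$. If $T_a$ enters, then $S_a=0$ and $Z \ge 0$ give $T_a \le \theta_j$. The scaled step is at most $8K^{-j}<K^{-i}$, which settles the longest step criterion.

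Finally, multiply the slack $Z$ of each level $j$ by a further factor $M^j$. These slacks are basic at all states, so the previous comparisons are unaffected. Both edges of level $j$ considered above change $y_j$, whereas the edge of the path variable changes no $y_l$ with $l>i$. For fixed $K$, their direction vectors have norms $\Omega(M^j)$ and $O(M^i)$, respectively. For large $M$ the edge of the path variable is the steepest.
\end{proof}

All these comparisons are strict, and reduced costs and edge directions do not depend on the right-hand side. So they survive the perturbation described in Section 2.

\subsection{The lower bounds}

\begin{theorem}
Let $k \ge 2$ and $n \ge 160k$. There is a non-degenerate LP with at most $n$ variables and encoding length polynomial in $n$, and an initial vertex, from which every $k$-pivot rule needs at least
\[
\left( \frac{n}{30k} \right)^{k}
\]
iterations.
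\label{thmAll}
\end{theorem}
\begin{proof}
Take $q+1=4\lfloor n/(80k) \rfloor$. Then $q \ge 7$, $20(q+1)k \le n$, and $q+1 \ge n/(30k)$. By Lemma \ref{costs}, every state has $|I| \le k$, so a $k$-pivot rule selects $E=I$. By Lemma \ref{merits} it moves to the next state. Hence it makes at least $(q+1)^k$ iterations.
\end{proof}

\begin{remark}
The constant $30$ is all that can be improved for examples that leave the rule no choice. A vertex minimizes the objective on the face where its improving variables vanish. So no set $I$ occurs twice in a run, and at most $\sum_{i \le k}\binom{n}{i} \le (en/k)^k$ iterates have $|I| \le k$. The requirement $|E| \ge \min\{k,|I|\}$ is also essential, since a rule that may use single pivots can follow the short path of \cite{kalai92}.
\end{remark}

\begin{theorem}
For $n \ge 320$ there is a non-degenerate LP with at most $n$ variables and encoding length polynomial in $n$, and an initial vertex, from which every merit-guided rule needs at least $8^{\lfloor n/160 \rfloor}$ iterations.
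\label{thmMerit}
\end{theorem}
\begin{proof}
Use the construction with $q=7$ and $\lfloor n/160 \rfloor$ levels. By Lemma \ref{merits}, the set $E$ always contains the path variable, and each iteration advances by one state.
\end{proof}

\begin{corollary}
The double-pivot algorithms of Yang \cite{yang19} and of Vitor and Easton \cite{ve18}, their extensions by any number of further improving variables, and the process BottomTop ($E=I$) need $2^{\Omega(n)}$ iterations in the worst case.
\end{corollary}

Indeed, all of them are merit-guided. The algorithm of \cite{yang19} has an exceptional branch for the case that only one row of the two entering columns has a positive entry. It is never taken here, since the two variables decrease basic slacks of two different levels.

\section{The iteration number of the best $k$-face rule}

The example of Section 3 relies on variables that are useful although their reduced costs are positive. We now show that admitting such variables does not rescue the greedy strategy. We first build a long path for the best improvement rule that stays on the lines of an integer grid. Then we add check sums of the grid coordinates, which make all other $k$-dimensional faces nearly useless. The notation of Section 3 is no longer used.

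\begin{lemma}
For $q \ge 2$ and $r \ge 1$ there is a simple polytope $P$, given by fewer than $12qr$ inequalities in $\bxi \in [-q,q]^r$ and ${\bf z} \in \R^r$, with a path $\v^0,\ldots,\v^L$ of length $L \ge (2q-1)^r$ such that:
\begin{itemize}
\item[(a)] $z_r$ is larger at $\v^{\nu+1}$ than at $\v^{\nu}$ and at all other neighbors of $\v^{\nu}$;
\item[(b)] each step changes exactly one coordinate of $\bxi$, each $\v^{\nu}$ has at most one non-integer $\xi_j$, and each $\xi_j$ takes at most four nonzero fractional parts along the path;
\item[(c)] if $\v^{\nu}=(\bxi,{\bf z})$ and $(\bxi',{\bf z}') \in P$, then $z'_r-z_r \le 6q\|\bxi'-\bxi\|_1$.
\end{itemize}
\label{base}
\end{lemma}
\begin{proof}
Let $\epsilon=1/(1000q^3)$. For level $j$, cut $[-q,q]$ at the integers, at the half-integers, and at the points $c+\epsilon^{2j}$ for integers $-q<c<q$. This gives $6q-1$ pieces. Those of length $\epsilon^{2j}$ are {\em short}, and the others are {\em long}. Take the concave function that has slopes $6q-1,\ldots,1$ on these pieces and opposite values at $\pm q$. Let $\ell_{j,a}$ be the affine function that agrees with it on piece $a$. Let $\omega_a=(-1)^c$, where $c$ is the integer nearest to the midpoint of the piece. With $z_0=0$, define $P$ by
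\begin{equation}
s z_j \le \ell_{j,a}(s\xi_j)+s\,\omega_a\epsilon z_{j-1} \qquad \mbox{for all $j$, $a$ and $s=\pm 1$}.
\label{chains}
\end{equation}

{\em Vertices.} For $z_{j-1}=0$, level $j$ is a polygon bounded by two chains, $s=1$ and $s=-1$, which meet at the two {\em ends} $\xi_j=\pm q$. Let $|z_{j-1}| \le 7q^2$. A corner whose two sides have equal $\omega_a$ keeps its value of $\xi_j$. The other corners are those at the half-integers, and their $\xi_j$ moves by $\pm 2\epsilon z_{j-1}$, which is less than $1/8$ in absolute value. So the polygon keeps its combinatorial type, and $|z_j| \le 6q^2+\epsilon|z_{j-1}| \le 7q^2$. Hence $P$ is simple, a vertex is a choice of one corner in each level, and an edge changes one of these corners.

At each corner, $z_j$ equals a constant plus $\gamma_j\epsilon z_{j-1}$. At a half-integer corner $\gamma_j=(2\pi_a+1)\omega_a$, where $a$ is the later of the two pieces and $\pi_a$ is its slope. At the other corners $\gamma_j=\omega_a$. Thus $1 \le |\gamma_j| \le 12q$. An edge of level $j$ changes $z_r$ by $\Gamma_j=\prod_{i>j}(\gamma_i\epsilon)$ times the change of $z_j$. Let $s_j$ be the sign of $\Gamma_j$.

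{\em The best edge.} A long edge of level $j$ changes $z_j$ by at least $1/4$, while an edge of a lower level changes it by at most $12q\epsilon \cdot 14q^2<1/4$. A short edge of level $j$ changes $z_j$ by at most $6q\epsilon^{2j}$, while any edge of a level $i<j$ changes it by at least $\epsilon^{j-i}\epsilon^{2i}>6q\epsilon^{2j}$.

Therefore the best edge for maximizing $z_r$ is an improving long edge of the highest possible level. If there is none, it is the improving short edge of the lowest possible level. A level has two improving edges only at the end $\xi_j=-s_jq$. There the edge on chain $s_j$ is better, since it gains at least $(6q-1)/4$ in $s_jz_j$ and the other gains less than $1$.

{\em The path.} Call the levels $1,\ldots,j$ {\em reset} if $\xi_i=-s_iq$ for all $i \le j$, and {\em finished} if $\xi_i=s_iq$ for all $i \le j$. Reversing $s_j$ exchanges these two properties. Call level $j$ {\em waiting} if it is at an integer corner of chain $s_j$ with $s_j\xi_j>-q$. A waiting level has no improving long edge. We start with all levels reset and always take the best edge, which gives (a).

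Suppose the levels above $j$ are waiting and the others are reset. We show by induction on $j$ that only levels $1,\ldots,j$ move until they are finished, and that this takes at least $(2q-1)^j$ steps. First, level $j$ takes two long edges to $s_j\xi_j=-q+1$. The first of them reverses $s_{j-1}$, so the lower levels are now finished. Then the following happens $2q-1$ times. Level $j$ takes a short edge and two long edges to the next integer, where it is waiting. This reverses $s_{j-1}$ once, so the lower levels are reset. By induction they then move until they are finished. This proves the claim and the bound on $L$.

Whenever level $j$ moves, the higher levels are at integer corners and the lower levels are finished or reset. So only $\xi_j$ changes, and only $\xi_j$ can be fractional. Since $P$ is centrally symmetric, at these times $z_{j-1}=\pm\zeta_{j-1}$ for a constant $\zeta_{j-1}$. Modulo $1$, the value $\xi_j$ is therefore $0$, $\pm\epsilon^{2j}$ or $\frac12 \pm 2\epsilon\zeta_{j-1}$. This proves (b).

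At every $\v^{\nu}$, each level $j$ lies on chain $s_j$. So an inequality (\ref{chains}) with $s=s_j$ and $\omega_a=\mbox{sign}\,\gamma_j$ is tight, and it gives
\[
s_j(z'_j-z_j) \le 6q|\xi'_j-\xi_j|+\epsilon s_{j-1}(z'_{j-1}-z_{j-1}).
\]
As $s_r=1$ and $z'_0=z_0$, induction gives (c).
\end{proof}

\begin{theorem}
There is a constant $C \ge 1$ with the following property. For $2 \le k<d$ and $n \ge Cd^4$, there is a non-degenerate LP of dimension $d$ with at most $n$ variables and encoding length polynomial in $n$, and an initial vertex, from which the best $k$-face rule needs at least
\[
\left( \frac{n}{Cd^4} \right)^{(d-k)/3}
\]
iterations. On every non-degenerate LP of dimension $d$ with $n$ variables, the rule needs at most $\binom{n}{d-k}$ iterations.
\label{thmFace}
\end{theorem}
\begin{proof}
Each iteration strictly decreases the objective and ends at an optimizer of a face on which $d-k$ given variables vanish. No such face is used twice, which gives the upper bound.

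For the lower bound, apply Lemma \ref{base} with $r=\lceil (d-k)/3 \rceil$. Choose a prime $p$ with $d<p \le 2d$. For $l=1,\ldots,k-2$, let $\a_l \in \{1,\ldots,p-1\}^r$ have $j$th entry congruent to $(l+j)^{-1}$ modulo $p$. These rows form a Cauchy matrix modulo $p$, so all its square submatrices are nonsingular, also over $\R$. Append the $r$ unit vectors. The resulting vectors $\a_1,\ldots,\a_{r+k-2}$ have two properties:
\begin{itemize}
\item[(i)] any $r$ of them are linearly independent;
\item[(ii)] a change of one coordinate of $\bxi$ changes exactly $k-1$ of the numbers $\a_l^{\Tr}\bxi$.
\end{itemize}

Let $D_l$ be the set of values of $\a_l^{\Tr}\bxi$ at $\v^0,\ldots,\v^L$. By Lemma \ref{base}(b),
\[
|D_l| \le (2pqr+1)(4r+1)=O(d^3q).
\]
Let $\delta>0$ be less than half the distance between any two elements of any $D_l$. Let $\phi_l$ be a convex piecewise linear function with slopes $0,1,2,\ldots$ and with breakpoints $w \pm \delta$ for $w \in D_l$. Consider the LP
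\begin{equation}
\min \ -z_r+\eta\sum_l y_l \quad \mbox{subject to} \quad (\bxi,{\bf z}) \in P, \quad y_l \ge \phi_l(\a_l^{\Tr}\bxi) \ \mbox{ for all } l,
\label{lifted}
\end{equation}
where $\eta>0$ and each piece of $\phi_l$ gives one inequality. Its dimension is $3r+k-2$. We raise it to $d$ by adding at most two non-negative variables with positive cost, which stay zero. The number of inequalities is $O(d^4q)$, with an absolute constant.

Let $\hat{\v}^{\nu}$ be $\v^{\nu}$ extended by $y_l=\phi_l(\a_l^{\Tr}\bxi)$. For each $l$ exactly one inequality is tight there, and its piece has length $2\delta$ and is centered at the current value of $\a_l^{\Tr}\bxi$. So $\hat{\v}^{\nu}$ is a non-degenerate vertex. By (ii), exactly $k$ of its tight inequalities are not tight at $\hat{\v}^{\nu+1}$: one of $P$ and $k-1$ others. Hence exactly one $k$-dimensional face contains both vertices.

We show that $\hat{\v}^{\nu+1}$ is strictly better than all other points of all $k$-dimensional faces through $\hat{\v}^{\nu}$. Let $\Delta>0$ be the smallest of the differences of $z_r$ in Lemma \ref{base}(a). Choose $\eta$ so small that the Lipschitz constant of $\eta\sum_l\phi_l(\a_l^{\Tr}\bxi)$, multiplied by the Euclidean diameter of $P$, is less than $\Delta/3$. Let $E$ be any set of $k$ entering variables at $\hat{\v}^{\nu}$.

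Suppose that $E$ contains at most one slack of $P$. Then the face projects into an edge of $P$ at $\v^{\nu}$. Along the edge to $\v^{\nu+1}$, the function $-z_r+\eta\sum_l\phi_l$ strictly decreases. On every other edge, $z_r$ is smaller than at $\v^{\nu+1}$ by at least $\Delta$. In both cases all points other than $\hat{\v}^{\nu+1}$ are worse than $\hat{\v}^{\nu+1}$.

Suppose that $E$ contains at least two slacks of $P$. Then the inequality of $y_l$ stays tight for at least $(r+k-2)-(k-2)=r$ indexes $l$. For these $l$, every point of the face satisfies $|\a_l^{\Tr}(\bxi'-\bxi)| \le \delta$. By (i) and Lemma \ref{base}(c), it satisfies $z'_r \le z_r+\Delta/3$ if $\delta$ is small enough. Again it is worse than $\hat{\v}^{\nu+1}$.

The optimal values of the faces depend continuously on the right-hand side, and the reduced costs do not depend on it. So the choices of the rule survive the perturbation described in Section 2. The rule therefore visits $\hat{\v}^0,\ldots,\hat{\v}^L$, where $L \ge (2q-1)^{(d-k)/3}$. Taking $q$ as large as the bound $O(d^4q) \le n$ permits finishes the proof.
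\end{proof}

\begin{corollary}
For $2 \le k<d$ and $n \ge C^2d^5$, the worst-case iteration number of the best $k$-face rule lies between $n^{(d-k)/15}$ and $n^{d-k}$. For $k=k(d)$, the rule is polynomial if and only if $d-k(d)$ is bounded.
\end{corollary}
\begin{proof}
In this range $Cd^4 \le n^{4/5}$, and Theorem \ref{thmFace} gives both claims.
\end{proof}

\section{Conclusion}

Letting several variables enter does not remove the exponential worst case of the simplex method. Guided by a classical merit criterion, the method is exponential for every number of improving entering variables. If it must use $k$ improving variables whenever it can, it needs $(n/(30k))^k$ iterations under every rule, which for large $k$ is far more than single pivots require. Even the best of all $k$-dimensional faces gives a polynomial bound only when $d-k$ is bounded. For fixed $k$, our bound for arbitrary rules is only of order $n^k$. It remains open whether some double-pivot rule always finishes in quasi-polynomially many iterations.

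\begin{thebibliography}{99}

\bibitem{az99} N. Amenta and G. M. Ziegler, Deformed products and maximal shadows of polytopes, Contemporary Mathematics, 223, 57--90, (1999).

\bibitem{ac78} D. Avis and V. Chv\'atal, Notes on Bland's pivoting rule, Mathematical Programming Study, 8, 24--34, (1978).

\bibitem{bdhm25} E. Bach, Y. Disser, S. Huiberts, and N. Mosis, An unconditional lower bound for the active-set method in convex quadratic maximization, preprint, (2025).

\bibitem{bdm26} J. Balig\'acs, Y. Disser, and N. Mosis, Finding the sink of an acyclic unique sink orientation takes superpolynomial time, arXiv:2612.37748, (2026).

\bibitem{black24} A. E. Black, Exponential lower bounds for many pivot rules for the simplex method, arXiv:2403.04886, (2024).

\bibitem{bx26} A. E. Black and L. Xue, Any proof of polynomial Hirsch must be completely incoherent, arXiv:2607.11628, (2026).

\bibitem{dm23} Y. Disser and N. Mosis, A unified worst case for classical simplex and policy iteration pivot rules, arXiv:2309.14034, (2023).

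\bibitem{fearnley10} J. Fearnley, Exponential lower bounds for policy iteration, Proceedings of ICALP, 551--562, (2010).

\bibitem{friedmann11} O. Friedmann, An exponential lower bound for the latest deterministic strategy iteration algorithms, Logical Methods in Computer Science, 7(3), (2011).

\bibitem{gs79} D. Goldfarb and W. Y. Sit, Worst case behavior of the steepest edge simplex method, Discrete Applied Mathematics, 1, 277--285, (1979).

\bibitem{jeroslow73} R. G. Jeroslow, The simplex algorithm with the pivot rule of maximizing criterion improvement, Discrete Mathematics, 4, 367--377, (1973).

\bibitem{kalai92} G. Kalai, Upper bounds for the diameter and height of graphs of convex polyhedra, Discrete and Computational Geometry, 8, 363--372, (1992).

\bibitem{kk92} G. Kalai and D. J. Kleitman, A quasi-polynomial bound for the diameter of graphs of polyhedra, Bulletin of the American Mathematical Society, 26, 315--316, (1992).

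\bibitem{km72} V. Klee and G. J. Minty, How good is the simplex algorithm?, in Inequalities III, Academic Press, 159--175, (1972).

\bibitem{oh68} W. Orchard-Hays, Advanced Linear-Programming Computing Techniques, McGraw-Hill, (1968).

\bibitem{ss05} I. Schurr and T. Szab\'o, Jumping doesn't help in abstract cubes, Proceedings of IPCO, 225--235, (2005).

\bibitem{ve18} F. Vitor and T. Easton, The double pivot simplex method, Mathematical Methods of Operations Research, 87, 109--137, (2018).

\bibitem{yang19} Y. Yang, A double-pivot simplex algorithm and its upper bounds of the iteration numbers, arXiv:1910.10097, (2019).

\bibitem{yv21} Y. Yang and F. Vitor, A double-pivot degenerate-robust simplex algorithm for linear programming, arXiv:2107.11451, (2021).

\end{thebibliography}

\end{document}
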